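# A Smoothing Interval Neural Network Can Learn Exponentially More Slowly Than the Original One

Claude

*Autonomous unpublished manuscript*

Yang and Wu suppressed weight oscillation in an interval neural network by smoothing the absolute values of the weights, and proved that the resulting gradient algorithm converges. We show that this convergence can take exponential time where the original algorithm needs polynomial time. Our example has one logistic hidden neuron, $n+1$ inputs and $J=O(n)$ samples. The initial weights lie in $[-1,1]$ and the learning rates are at most $1/(100J)$. With the largest such rate, the original network reaches a small error in $O(n^2)$ iterations. Every smoothing function in a broad class needs $2^{\Omega(n)}$ iterations, in batch or online mode, if the learning rate is also small relative to its curvature, as the known convergence theorem requires. For batch training with the standard convex smoothing functions we remove this last condition and obtain a sharp trade-off. If $S$ oscillating iterations are allowed and no initial weight is exponentially small, the best schedule of learning rates and smoothing functions takes $\exp\Theta(n/(S+1)+\ln n)$ iterations.

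## 1. Introduction

Interval neural networks accept uncertain inputs in the form of intervals [1, 2]. The same arithmetic is used in certified training [3], for which convergence is known when the network is wide and the radii are small [4]. The output radius depends on the absolute values of the weights, so the error function is not smooth. Yang and Wu [5] observed oscillation during training and removed it by smoothing the absolute value near zero. For bounded weights and a small learning rate, they proved that the error decreases and its gradient tends to zero. Under a further assumption the weights converge.

Their theorem gives no training time. Smoothing accelerates the solution of convex problems [6] and is a standard tool for nonconvex ones [7], so one might hope to prove that the smoothing network is never much slower than the original. We construct training sets on which this fails by an exponential factor. Under the assumptions of Section 5, the original algorithm takes polynomial time (Theorem 5.1) and the smoothed algorithm takes exponential time (Theorem 5.2). For batch training with the standard convex smoothing functions, polynomial time requires $\Omega(n/\ln n)$ oscillating iterations, and this many suffice (Theorem 5.3).

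The closest earlier result is due to Du et al. [8]. They built, from splines and a Whitney extension, a function on which gradient descent with a small constant step needs exponential time to pass a chain of saddle points, while added noise gives polynomial time. We use their idea that each escape takes longer than the previous one by a fixed factor. Related lower bounds appear in [9, 10]. Our results go further in three respects.

- The objective is the squared error of a single hidden neuron, and the delay is caused by smoothing. The fast algorithm is deterministic gradient descent on the unsmoothed error.
- The lower bound covers online and mini-batch passes through the samples in any order. A stochastic counterpart of the example in [8] was expected there but not proved.
- The trade-off covers adaptively chosen learning rates and smoothing functions, and has a matching upper bound.

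Wu et al. [11] showed that oscillation gives a polynomial speedup in logistic regression; here the speedup is exponential. The lower bounds on smoothing in [12, 13] concern functions given by an oracle, whereas our smoothing functions are explicit and cheap to evaluate.

Sections 2–4 fix the notation, the networks and the algorithm. Section 5 states the theorems, and Section 6 lists the training samples. All proofs are in the appendix.

## 2. Interval Arithmetic

We write $A=\langle a^C,a^R\rangle$ for the interval with midpoint $a^C$ and radius $a^R\ge0$. Sums and real multiples are

$$A+B=\langle a^C+b^C,\ a^R+b^R\rangle,\qquad wA=\langle wa^C,\ |w|a^R\rangle. \tag{2.1}$$

A continuous increasing function $f$ maps $A$ onto

$$f(A)=\left\langle \frac{f(a^C+a^R)+f(a^C-a^R)}2,\ \frac{f(a^C+a^R)-f(a^C-a^R)}2\right\rangle. \tag{2.2}$$

## 3. Interval Neural Network

We take the network of [5] with inputs $X_0,\dots,X_n$, one hidden neuron, and activation $f(t)=1/(1+e^{-t})$. Its weight vector is $W=(v,b,w_1,\dots,w_n)$, and all weights are trained. The output is

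$$Y=v\,f\Big(bX_0+\sum_{i=1}^n w_iX_i\Big). \tag{3.1}$$

## 4. Smoothing Interval Neural Network

### *4.1. Structure and Smoothing Functions*

Replacing each absolute value in (3.1) by a function $\varphi$ gives

$$\langle h^C,h^R\rangle=f\Big(\Big\langle bx_0^C+\sum_i w_ix_i^C,\ \varphi(b)x_0^R+\sum_i\varphi(w_i)x_i^R\Big\rangle\Big),\qquad Y=\langle vh^C,\varphi(v)h^R\rangle. \tag{4.1}$$

We call a $C^1$ function $\varphi$ *admissible* if

$$\varphi\ge0,\qquad \big|\varphi(x)-|x|\big|\le1,\qquad |\varphi'|\le2,\qquad x\varphi'(x)>0\ \text{ for }|x|\ge1. \tag{4.2}$$

We also admit $\varphi_0(x)=|x|$, with the convention $\varphi_0'(0)=1$. This gives the original network. An admissible function is *regular* if it is even and convex and $\varphi'(x)/x$ is nonincreasing for $x>0$.

The function used in [5] is

$$\varphi_\mu(x)=\begin{cases}-\dfrac{x^4}{8\mu^3}+\dfrac{3x^2}{4\mu}+\dfrac{3\mu}8,&|x|<\mu,\\[2mm] |x|,&|x|\ge\mu.\end{cases} \tag{4.3}$$

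For $0<\mu\le1$ it is regular, and its derivative has Lipschitz constant $3/(2\mu)$. For the same range of $\mu$, the Huber function, $\sqrt{x^2+\mu^2}$ and $\mu\ln\cosh(x/\mu)$ are regular, and the nonconvex function $x\tanh(x/\mu)$ is admissible.

### *4.2. Gradient Algorithm*

For $J$ samples with targets $O_j=\langle o_j^C,o_j^R\rangle$, the error function of [5], with midpoints and radii weighted equally, is

$$E_\varphi(W)=\sum_{j=1}^J\ell_j(W),\qquad \ell_j=\frac14\Big((y_j^C-o_j^C)^2+(y_j^R-o_j^R)^2\Big). \tag{4.4}$$

Iteration $k=0,1,\dots$ uses a learning rate $\eta_k$, an admissible function $\varphi^{(k)}$, and an ordered partition of the samples into blocks. These may depend on the past in any way. Starting from $W^k$, we apply

$$W\leftarrow W-\eta_k\sum_{j\in B}\nabla\ell_j(W) \tag{4.5}$$

for each block $B$ in turn, and call the result $W^{k+1}$. A single block gives the *batch* algorithm of [5]. Blocks of size one give online learning. We call $\tau_k=\eta_0+\dots+\eta_{k-1}$ the *time* at iteration $k$.

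Iteration $k$ is *oscillating* if, for some $i$,

$$w_i^kw_i^{k+1}\le0\qquad\text{and}\qquad |w_i^{k+1}|>\tfrac12|w_i^k|. \tag{4.6}$$

## 5. Training Time Theorems

Let $n\ge2$ be even, and let $q\ge q_0$ be an integer, where $q_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants. All three theorems concern the training set of Section 6, which has

$$J=q^2n+qn+n-1$$

samples. The *training time* $T$ is the first $k$ with $E_{\varphi^{(k)}}(W^k)\le J/40$. Here and below, a first index that does not exist is $\infty$. We use the following assumptions.

$(B1)$ All components of $W^0$ lie in $[-1,1]$, and $0<\eta_k\le1/(100J)$.

$(B2)$ The function $\varphi^{(k)}=\varphi$ is fixed, $\varphi'$ has Lipschitz constant $K$, and $\eta_k\le1/(6K)$.

$(B3)$ Training is in batch mode, and every $\varphi^{(k)}$ is regular.

$(B4)$ $|w_i^0|\ge e^{-J}$ for $i=1,\dots,n$.

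The curvature of $E_{\varphi_0}$ in $v$ has order $J$, so the bound in $(B1)$ has the order of the usual stability limit. Assumption $(B4)$ is used only for upper bounds.

**Theorem 5.1.** *Train the original network in batch mode with a constant learning rate $\eta$, and assume $(B1)$. Then*

$$E_{\varphi_0}(W^k)\le \frac{CJ}{q^2}\qquad\text{for all } k\ge \frac{Cq^4(n+\ln q)}{\eta}. \tag{5.1}$$

*In particular, $T=O(n^2)$ for fixed $q$ and $\eta=1/(100J)$. For almost every $W^0$, the convention for $\varphi_0'(0)$ is never used.*

**Theorem 5.2.** *Assume $(B1)$ and $(B2)$. For every choice of partitions,*

$$E_\varphi(W^k)>\frac J{40}\qquad\text{whenever }\tau_k<q^{n/4}. \tag{5.2}$$

*Hence $T\ge100Jq^{n/4}$. If in addition $(B4)$ holds, $\varphi=\varphi_\mu$ with $0<\mu\le1$, and training is in batch mode with a constant rate $\eta$, then*

$$E_{\varphi_\mu}(W^k)\le \frac{CJ}{q^2}\qquad\text{whenever }\tau_k\ge Jq^{3n+3}. \tag{5.3}$$

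**Theorem 5.3.** *Let $S\ge0$ be an integer and put $\Lambda=Jq^{n/(S+1)}$.*

*(i) If $(B1)$ and $(B3)$ hold and at most $S$ iterations before $T$ are oscillating, then $T\ge\Lambda^{1/8}$.*

*(ii) For every $W^0\in[-1,1]^{n+2}$ satisfying $(B4)$, there is a schedule satisfying $(B1)$ and $(B3)$, and using only the functions (4.3), that has at most $S$ oscillating iterations and $T\le\Lambda^7$.*

For $\mu\le1$, Theorem 5.2 covers every learning rate allowed by the convergence proof in [5]. That proof requires

$$\eta<\frac1{M_7},\qquad M_7\ge\Big(\frac3\mu+8M_0\Big)JM_0^4,$$

where $M_0$ bounds the targets. Here $M_0\ge5$, so $\eta<1/(100J)$ and $\eta<\mu/9=1/(6K)$. The weights remain bounded, by Lemmas A.1 and A.3 below. Thus the monotonicity and gradient conclusions of [5] apply to our example. Nevertheless, under $(B4)$, the mean error $E/J$ stays a constant distance above its limit for exponentially many iterations.

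Theorem 5.3 assumes no relation between the learning rate and the smoothing parameter. It also applies to $\varphi_0$. For fixed $q$, the polynomial run of Theorem 5.1 therefore oscillates $\Omega(n/\ln n)$ times.

## 6. The Training Samples

There are three types of samples. Inputs not listed are $\langle0,0\rangle$.

| Type | Copies | Inputs | Target |
|---|---|---|---|
| I, index $1\le i\le n$ | $q^2$ for each $i$ | $X_i=\langle0,2q^{-3}\rangle$ | $\langle5,1/2\rangle$ |
| II, index $2\le i\le n$ | one for each $i$ | $X_0=X_i=\langle0,1/2\rangle$, $X_{i-1}=\langle0,2q^{-2}\rangle$ | $\langle5,0\rangle$ |
| III | $qn$ | $X_0=\langle-1,0\rangle$ | $\langle1/4,0\rangle$ |

Put

$$t_i=\tanh\frac{\varphi(w_i)}{q^3},\qquad \sigma_i=\frac{\varphi(b)+\varphi(w_i)}4+\frac{\varphi(w_{i-1})}{q^2}. \tag{6.1}$$

Since $f(\langle0,s\rangle)=\langle\frac12,\frac12\tanh\frac s2\rangle$, the sample errors are

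$$\begin{aligned}
\ell^{\rm I}_i&=\tfrac1{16}\big((v-10)^2+(\varphi(v)t_i-1)^2\big),\\
\ell^{\rm II}_i&=\tfrac1{16}\big((v-10)^2+\varphi(v)^2\tanh^2\sigma_i\big),\\
\ell^{\rm III}&=\tfrac14\big(vf(-b)-\tfrac14\big)^2.
\end{aligned} \tag{6.2}$$

The weights $v=10$, $b=\ln39$, $w_i=q^3\operatorname{artanh}(1/10)$ fit all samples of types I and III exactly, for every $\varphi_\mu$ with $0\le\mu\le1$. So the same good weights are available to both networks.

Informally, type I pulls $w_i$ weakly away from zero. Type II pushes it strongly towards zero until $w_{i-1}$ has grown enough to saturate the neuron. The weights must therefore grow one after another. In the original network a waiting weight oscillates around zero, and leaves at full speed when released. In the smoothing network it keeps contracting, and undoing the contraction takes about $q$ times as long as the wait. The waits then grow geometrically.

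The example is a worst case, and we have not optimized $q_0$. The proofs use the fact that $X_1,\dots,X_n$ have midpoint exactly zero, as do the inputs in the experiment of [5]. We make no claim about generic data, wider networks, momentum or added noise.

## Appendix

We establish five lemmas and then prove the theorems. Throughout, $(B1)$ holds and $q$ is sufficiently large. The *points* of an iteration are the vectors at which gradients are evaluated in (4.5).

Define $g_1=g_{n+1}=0$ and

$$d_i=\frac{\varphi(v)(\varphi(v)t_i-1)(1-t_i^2)}{8q}\ \ (1\le i\le n),\qquad g_i=\frac{\varphi(v)^2}{8}\tanh\sigma_i\,(1-\tanh^2\sigma_i)\ \ (2\le i\le n). \tag{A.1}$$

The derivative of a sample error with respect to $w_i$ is $\varphi'(w_i)$ times a *coefficient*. By (6.2), this coefficient is $d_i/q^2$ for each type I sample of index $i$. It is $g_i/4$ and $g_{i+1}/q^2$ for the type II samples of indices $i$ and $i+1$, and zero for all other samples. In batch mode, with $\varphi=\varphi^{(k)}$,

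$$w_i^{k+1}=w_i^k-\eta_k\lambda_i\varphi'(w_i^k),\qquad \lambda_i=d_i+\frac{g_i}4+\frac{g_{i+1}}{q^2}. \tag{A.2}$$

If $|v|\le12$, then $0\le\varphi(v)\le13$. Since $t(1-t^2)\le2/5$ on $[0,1]$, we then have

$$-\frac2q\le d_i\le\frac{20}q,\qquad 0\le g_i\le9. \tag{A.3}$$

Let $k_0$ be the first $k$ with $\tau_k\ge1/10$. If it is finite, then $\tau_{k_0}\le0.11$.

**Lemma A.1.** *(i) At all points, $|v|\le12$. In each iteration, the absolute values of the coefficients of $w_i$ sum to at most $3$, and the negative coefficients sum to at least $-2/q$. Hence $w_i$ moves by at most $6\eta_k$, and $|w_i^k|\le2$ for $k\le k_0$.*

*(ii) At all points of iterations $k\ge k_0$, we have $2\le v\le12$ and $3/2\le b\le5$.*

*Proof.* For a sample of type I or II,

$$8\,\partial_v\ell=v-10+(\varphi(v)t-p)\,t\,\varphi'(v) \tag{A.4}$$

with $t\in[0,1)$ and $p\in\{0,1\}$. For type III, $\partial_v\ell=\frac12(vf(-b)-\frac14)f(-b)$. Thus $|\partial_v\ell|\le6$ for every sample when $v\in[-2,12]$. An iteration starting with $v^k\in[-1,11.1]$ therefore moves $v$ by less than $0.1$.

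If $v^k\in[-1,2.4]$, then $\varphi(v)\le3.5$ throughout the iteration, and (A.4) is at most $-7.5+7=-1/2$. Hence

$$v^{k+1}-v^k\ge\eta_k\Big(\frac{q^2n}{16}-6qn\Big)\ge\frac{\eta_kq^2n}{20}.$$

If $v^k\in[11,11.1]$, then $\varphi(v)\ge9.9$, $0<\varphi'(v)\le2$ and $(\varphi(v)t-p)t\ge-1/(4\varphi(v))$. So (A.4) is at least $1/2$, and the same count gives $v^{k+1}\le v^k$. By induction,

$$\min\{-1+q^2n\tau_k/20,\ 2.3\}\le v^k\le11.1. \tag{A.5}$$

Together with (A.3) and $|\varphi'|\le2$, this proves (i).

Let $k'$ be the first $k$ with $\tau_k\ge66/(q^2n)$. Then $\tau_{k'}\le67/(q^2n)$, and $v\in[2,12]$ at all points from iteration $k'$ on. Type I samples do not involve $b$. For type II, $|\partial_b\ell|\le5$. For type III,

$$\partial_b\ell=-\tfrac12\big(vf(-b)-\tfrac14\big)vf'(-b), \tag{A.6}$$

which has absolute value at most $18$. So iteration $k$ moves $b$ by at most $19qn\eta_k\le0.1$, and $|b^{k'}|\le2$.

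We have $2f(-1.8)>0.28$ and $12f(-4)<0.22$. For $v\in[2,12]$, it follows that (A.6) is at most $-c$ when $b\in[-3,1.8]$, and at least $c$ when $b\in[4,5]$. In these ranges the $qn$ samples of type III outweigh the $n-1$ samples of type II. Thus, for $k\ge k'$, the weight $b$ increases by at least $cqn\eta_k$ if $b^k\in[-2,1.7]$, and decreases if $b^k\in[4.1,4.2]$. By induction,

$$\min\{-2+cqn(\tau_k-\tau_{k'}),\ 1.6\}\le b^k\le4.2.$$

For $k\ge k_0$ the minimum is $1.6$, which proves (ii). □

For $1\le i\le n$, put

$$V_i^k=\max_{r\ge i}|w_r^k|,\qquad k_i=\min\{k:V_i^k>3\}.$$

Then $k_0\le k_1\le\dots\le k_n$. For $i\ge2$, call $w_i$ *blocked* if $|w_i|\le4$ and $|w_{i-1}|\le q^2$.

**Lemma A.2.** *There is an absolute constant $\gamma>0$ for which the following hold.*

*(i) If $w_i$ is blocked at a point of an iteration $k\ge k_0$, then $g_i/4\ge2\gamma$ and $\lambda_i\ge\gamma$ there.*

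*(ii) If $k_0\le k<k_i$, every $w_r$ with $r>i$ is blocked at all points of iteration $k$.*

*(iii) If $k<k_{n/2+1}$, then $E_\varphi(W^k)>J/40$ for every admissible $\varphi$.*

*(iv) Under $(B3)$, a weight blocked at $W^k$, $k\ge k_0$, satisfies $|w_r^{k+1}|\le\max\{|w_r^k|,1\}$. Moreover, $V_{i+1}^k\le2$ for $0\le i<n$ and $k\le k_i$.*

*Proof.* For a blocked weight, Lemma A.1 and (4.2) give $\varphi(v)\ge1$ and $\sigma_i\in[1/8,4]$. Take

$$\gamma=\frac1{64}\min_{1/8\le\sigma\le4}\tanh\sigma\,(1-\tanh^2\sigma).$$

Then $g_i/4\ge2\gamma$ and $\lambda_i\ge2\gamma-2/q\ge\gamma$, proving (i). Part (ii) holds because $V_i^k\le3$ and each weight moves by less than $1$.

In (iii), at least $n/2$ indices have $|w_i^k|\le3$, and hence $\varphi(v)t_i\le52/q^3$. Each corresponding type I sample has error greater than $1/17$. So $E_\varphi>q^2n/34>J/40$.

Under $(B3)$, a nonzero blocked weight moves in the direction of zero, and every weight moves by less than $1$. This gives the first claim of (iv). The second follows from (ii) and Lemma A.1(i). □

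The next three lemmas give the upper bounds. In them we assume that **training is in batch mode and each $\varphi^{(k)}$ is some $\varphi_\mu$ with $0\le\mu\le1$.** Call $w_i$ *large* if $|w_i|\ge q^3/60$. Call it *free* if $i=1$, or $w_{i-1}$ is large, or $|w_i|\ge q$.

**Lemma A.3.** *From iteration $k_0$ on, the following hold.*

*(i) If $w_i$ is free and $|w_i|\le q^3/30$, then $\lambda_i\le-1/(20q)$.*

*(ii) Each of the properties "$|w_i|\ge q$", "large" and "free" persists once it holds. Also $|w_i|\le2q^3$.*

*(iii) Suppose that $w_i$ is free, $|w_i|\ge\mu$, and training continues with $\varphi_\mu$ and a constant rate. Then $w_i$ is large within time $q^4/2$.*

*Proof.* If $w_i$ is free and $i\ge2$, then $\sigma_i\ge q/60$. Since $1-\tanh^2\sigma\le4e^{-2\sigma}$, every free weight satisfies

$$0\le\lambda_i-d_i\le18e^{-q/30}+\frac9{q^2}\le\frac{10}{q^2}. \tag{A.7}$$

If $|w_i|\le q^3/30$, then $t_i\le1/30$. Since $\varphi(v)=v\in[2,12]$, we get $d_i\le-1/(10q)$, and (i) follows.

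By (i), a free weight can shrink only when $|w_i|>q^3/30$, and it then remains large. If $|w_i|\ge q^3$, then $vt_i\ge2\tanh1>1$, so $\lambda_i>0$ and $|w_i|$ does not grow. This proves (ii).

In (iii), $|w_i|$ grows by at least $\eta/(20q)$ per iteration until it is large. This takes time at most $q^4/3+\eta$. □

**Lemma A.4.** *If all $w_i$ are large at an iteration $k_*\ge k_0$, then $E_{\varphi^{(k)}}(W^k)\le CJ/q^2$ whenever $\tau_k-\tau_{k_*}\ge Cq^4\ln q$.*

*Proof.* From $k_*$ on, the iterates stay in the convex box $\Omega$ given by

$$2\le v\le12,\qquad 3/2\le b\le5,\qquad q^3/60\le|w_i|\le2q^3,$$

with the signs of the $w_i$ fixed. On $\Omega$, all error functions in use agree with $E=E_{\varphi_0}$.

Consider any $W$ with $|v|\le12$ and no zero component. A type I sample has $\partial_v^2\ell=(1+t_i^2)/8\le1/4$, and its other second derivatives are $O(q^{-3})$. Each of the other $O(qn)$ samples has a Hessian of norm $O(1)$. Hence

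$$\|\nabla^2E(W)\|\le J. \tag{A.8}$$

Taylor's formula on $\Omega$ gives

$$E(W^{k+1})\le E(W^k)-\frac{\eta_k}2\|\nabla E(W^k)\|^2. \tag{A.9}$$

Write $\varepsilon_i=vt_i-1$ for $i\ge1$, and $\varepsilon_0=vf(-b)-1/4$. On $\Omega$ we have $|\partial_{w_i}E|=|\lambda_i|$ and $1-t_i^2\ge c$. So (A.1) and (A.7) give

$$|\varepsilon_i|\le Cq\,|\partial_{w_i}E|+C/q\qquad(i\ge1).$$

Furthermore,

$$\partial_vE=\frac{q^2}8\Big(n(v-10)+\sum_{i=1}^n\varepsilon_it_i\Big)+O(qn),\qquad \partial_bE=-\frac{qn}2vf'(-b)\,\varepsilon_0+O(n).$$

These three relations, with the Cauchy–Schwarz inequality, show in turn that each of

$$q^2\sum_{i=1}^n\varepsilon_i^2,\qquad q^2n(v-10)^2,\qquad qn\,\varepsilon_0^2$$

is at most $C(q^4\|\nabla E\|^2+n)$. Type II samples contribute $O(n)$ to $E$. Therefore $E\le C_1(q^4\|\nabla E\|^2+n)$ on $\Omega$, with an absolute constant $C_1\ge1$. By (A.9),

$$E(W^{k+1})-C_1n\le\Big(1-\frac{\eta_k}{2C_1q^4}\Big)\big(E(W^k)-C_1n\big).$$

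Since $E\le Cq^2n$ on $\Omega$, after time $Cq^4\ln q$ we have $E\le(C_1+1)n\le CJ/q^2$. □

**Lemma A.5.** *Let $0<\mu\le1$, $1\le i\le n$ and $k\ge k_0$. Suppose that $|w_r^k|\ge e^{-2J/\mu}$ for all $r$, and $|w_r^k|\ge q$ for $r<i$. Let training continue with $\varphi_\mu$ and a constant rate $\eta\le\mu/9$. Then, for $0\le m\le n-i+1$, the weights $w_1,\dots,w_{i+m-1}$ are all large within time $Jq^{3m+2}$.*

*Proof.* We have $0<\varphi_\mu'(x)/x\le3/(2\mu)$ for $x\ne0$, and $|\lambda_r|\le3$. So any iteration with these parameters, including one before $k_0$, multiplies $w_r$ by a factor of at least

$$1-\frac{9\eta}{2\mu}\ge e^{-9\eta/\mu}>0. \tag{A.10}$$

The case $m=0$ follows from Lemma A.3(iii). Suppose the claim holds for some $m\le n-i$, with elapsed time $u\le Jq^{3m+2}$. Then $w_{i+m}$ is free, and (A.10) gives $|w_{i+m}|\ge e^{-(2J+9u)/\mu}$.

For $0<|x|\le\mu$ we have $\varphi_\mu'(x)/x\ge1/\mu$. While $|w_{i+m}|\le\mu$, each iteration therefore multiplies it by at least

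$$1+\frac{\eta}{20q\mu}\ge e^{\eta/(40q\mu)}.$$

It reaches absolute value $\mu$ within further time $40q(2J+9u)+1$. By Lemma A.3(iii), it is large after total time at most

$$u+40q(2J+9u)+1+q^4/2\le q^2(u+J)\le Jq^{3m+5}.$$

This completes the induction. □

*Proof of Theorem 5.1.* Apply Lemma A.3(iii) with $\mu=0$ to $w_1,\dots,w_n$ in turn. All are large by time $0.11+nq^4/2$, and Lemma A.4 gives (5.1).

On each open orthant the update map is real analytic. By (A.8), its Jacobian is nonsingular where $|v|<12$, and so it is nonsingular almost everywhere. Preimages of null sets are therefore null. In particular, the initial vectors whose orbits meet a coordinate hyperplane form a null set. □

*Proof of Theorem 5.2.* We use a coordinate in which contraction accumulates additively, as in the theory of delayed loss of stability [14]. The choice of blocks will not matter, because every sample gradient in $w_r$ contains the factor $\varphi'(w_r)$. Invariant sets of this kind are studied in [15].

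By Lemma A.2(iii), we may assume that $k_{n/2+1}$ is finite, and must show that $\tau_{k_{n/2+1}}\ge q^{n/4}$. Put $\Delta_i=\tau_{k_i}-\tau_{k_0}$. Between $k_0$ and $k_1$ some weight moves by more than $1$, so $\Delta_1\ge1/6$.

A block update acts on $w_r$ by $x\mapsto x-h\varphi'(x)$, where $h$ is $\eta_k$ times the sum of the coefficients in the block. By Lemma A.1 and $(B2)$, $K|h|\le1/2$. Hence

$$|\varphi'(y)-\varphi'(x)|\le\tfrac12|\varphi'(x)| \tag{A.11}$$

for all $y$ between the old and new values. It follows that $w_r$ either stays at a zero of $\varphi'$ forever, or stays in one component of $\{\varphi'\ne0\}$.

Fix $1\le i\le n/2$, and choose $r>i$ with $|w_r^{k_{i+1}}|>3$. Let $x_*\in\{-3,3\}$ have the sign of $w_r^{k_{i+1}}$. By (4.2), all values of $w_r$ lie in the component containing $x_*$. On that component define

$$Z(x)=\int_{x_*}^x\frac{dy}{\varphi'(y)}.$$

Since $|w_r^{k_0}|\le2$, we have $Z(w_r^{k_0})<0<Z(w_r^{k_{i+1}})$.

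By (A.11), a block update changes $Z$ by $-\theta h$ for some $\theta\in[2/3,2]$. By Lemma A.1(i), any iteration therefore increases $Z$ by at most $4\eta_k/q$. For $k_0\le k<k_i$ the weight $w_r$ is blocked, so one of its coefficients is at least $2\gamma$. The change in $Z$ is then at most

$$-\eta_k\Big(\frac{4\gamma}3-\frac4q\Big)\le-\gamma\eta_k.$$

Summing from $k_0$ to $k_{i+1}-1$ gives

$$0<-\gamma\Delta_i+\frac4q(\Delta_{i+1}-\Delta_i).$$

Thus $\Delta_{i+1}\ge(\gamma q/4)\Delta_i$, and

$$\tau_{k_{n/2+1}}\ge\frac16\Big(\frac{\gamma q}4\Big)^{n/2}\ge q^{n/4}.$$

This proves (5.2), and the bound on $T$ follows from $(B1)$.

For $\varphi=\varphi_\mu$, assumption $(B2)$ gives $\eta\le\mu/9$. By $(B4)$ and (A.10), $|w_r^{k_0}|\ge e^{-J-1/\mu}\ge e^{-2J/\mu}$ for all $r$. Lemma A.5 with $i=1$ and $m=n$, followed by Lemma A.4, gives (5.3). □

*Proof of Theorem 5.3(i).* We may assume that $T$ is finite. Then $k_{n/2+1}\le T$ by Lemma A.2(iii). Since $\tau_T\ge1/10$, we also have $T\ge J$.

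For $1\le i\le n/2+1$, let *phase $i$* consist of the iterations $k_{i-1}\le k<k_i$. Call a phase *calm* if it has no oscillating iteration. By (4.6), a zero weight stays zero during a calm phase. As $V_i^{k_i}>3$, it follows that $V_i^k>0$ throughout a calm phase $i$. For such a phase, Lemma A.2(iv) gives

$$z_i:=\ln\frac3{V_i^{k_{i-1}}}\ge\ln\frac32>\frac13.$$

Suppose that phases $i$ and $i+1$ are both calm. Then $V_{i+1}^k>0$ throughout phase $i$ as well. For $k$ in phase $i$, write $\varphi=\varphi^{(k)}$ and put

$$a_k=\eta_k\frac{\varphi'(V_i^k)}{V_i^k},\qquad A=\sum_{k=k_{i-1}}^{k_i-1}a_k.$$

Consider $r\ge i$ with $w_r^k\ne0$. If $\lambda_r\le0$, then convexity and $\lambda_r\ge-2/q$ give

$$|w_r^{k+1}|\le V_i^k(1+2a_k/q).$$

If $\lambda_r>0$, then $w_r^{k+1}=(1-\xi)w_r^k$, where regularity gives

$$\xi=\eta_k\lambda_r\frac{\varphi'(|w_r^k|)}{|w_r^k|}\ge\lambda_ra_k.$$

The iteration is not oscillating, so $\xi\le3/2$, and hence $|1-\xi|\le1-\xi/3$. For $r>i$ we have $\lambda_r\ge\gamma$ by Lemma A.2, and at least one such weight is nonzero. Consequently,

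$$V_i^{k+1}\le V_i^ke^{2a_k/q},\qquad V_{i+1}^{k+1}\le V_{i+1}^ke^{-\gamma a_k/3},\qquad \gamma a_k\le\frac32. \tag{A.12}$$

The first inequality gives $A\ge qz_i/2$. The second, with $V_{i+1}^{k_{i-1}}\le2$, gives

$$z_{i+1}\ge\frac{\gamma A}3\ge\sqrt q\,z_i.$$

The third gives

$$k_i-k_{i-1}\ge\frac{2\gamma A}3\ge3\sqrt q\,z_i.$$

So among $m\ge2$ consecutive calm phases, the last but one has at least $q^{(m-1)/2}$ iterations. Thus $T\ge q^{(m-1)/2}$, which is also true for $m\le1$.

At most $S$ phases are not calm, and they split the others into at most $S+1$ runs. The longest run has length

$$m\ge\frac{n/2+1-S}{S+1}\ge\frac n{2(S+1)}-1.$$

Hence $T\ge q^{n/(4(S+1))-1}$. Multiplying by $T\ge J$ and using $J\ge q^2$, we obtain

$$T^2\ge J^{1/2}q^{n/(4(S+1))}\ge\Lambda^{1/4}. \qquad\square$$

*Proof of Theorem 5.3(ii).* Put $m=\lceil n/(S+1)\rceil$. Call the iterations $k_i$ with $i\in\{m,2m,\dots\}$ and $i<n$ *exceptional*. There are at most $S$ of them. At all other iterations use $\varphi_1$ and $\eta=1/(100J)$. By (A.10), these ordinary iterations do not oscillate and keep nonzero weights nonzero. By $(B4)$ and (A.10), the hypotheses of Lemma A.5 hold at $k_0$ with $\mu=1$ and index $1$.

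Consider an exceptional iteration $k=k_i$, reached with all $w_r$ nonzero. By Lemma A.2(iv), $3<|w_i^k|\le4$ and $|w_r^k|\le2$ for $r>i$. So all $w_r$ with $r>i$ are blocked.

For $r<i$, the same lemma shows that $|w_{r+1}|$ rose above $3$ in iteration $k_{r+1}-1$, and that $w_{r+1}$ was not blocked then. Hence $|w_r|>q^2$ at that iteration, and $|w_r^k|\ge q$ by Lemma A.3(ii).

At iteration $k$ use $\varphi_\mu$ with $\mu=\min\{1,\min_r|w_r^k|\}$. For $r>i$,

$$|w_r^{k+1}|=\big||w_r^k|-\eta_k\lambda_r\big|,\qquad \lambda_r\ge\gamma.$$

The values of $\eta_k$ that make any of these numbers smaller than $e^{-2J}$ form a set of measure at most $2ne^{-2J}/\gamma<1/(100J)$. Choose $\eta_k\in(0,1/(100J)]$ outside that set. The hypotheses of Lemma A.5 then hold at $k_i+1$, with smoothing parameter $1$ and index $i$.

Lemma A.5 now bounds each stretch of ordinary iterations after $k_0$. Within time $Jq^{3m+5}$, the next exceptional iteration is reached or, if none remains, all $w_r$ become large. There are at most $n$ stretches. By Lemma A.4, the error is at most $CJ/q^2\le J/40$ after total time at most

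$$1+n(Jq^{3m+5}+1)+Cq^4\ln q\le2nJq^{3m+5}.$$

All but at most $n$ iterations have rate $1/(100J)$, and $m\le n/(S+1)+1$. Therefore

$$T\le201\,nJ^2q^{8}\,q^{3n/(S+1)}\le J^7q^{3n/(S+1)}\le\Lambda^7. \qquad\square$$

## References

[1] H. Ishibuchi and H. Tanaka, "An extension of the BP algorithm to interval input vectors," in *Proceedings of the International Joint Conference on Neural Networks*, vol. 2, pp. 1588–1593, 1991.

[2] A. M. S. Roque, C. Maté, J. Arroyo, and A. Sarabia, "iMLP: applying multi-layer perceptrons to interval-valued data," *Neural Processing Letters*, vol. 25, no. 2, pp. 157–169, 2007.

[3] S. Gowal, K. Dvijotham, R. Stanforth, et al., "On the effectiveness of interval bound propagation for training verifiably robust models," arXiv:1810.12715, 2018.

[4] Y. Wang, Z. Shi, Q. Gu, and C.-J. Hsieh, "On the convergence of certified robust training with interval bound propagation," arXiv:2203.08961, 2022.

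[5] D. Yang and W. Wu, "A smoothing interval neural network," *Discrete Dynamics in Nature and Society*, vol. 2012, Article ID 456919, 2012.

[6] Yu. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[7] X. Chen, "Smoothing methods for nonsmooth, nonconvex minimization," *Mathematical Programming*, vol. 134, pp. 71–99, 2012.

[8] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[9] S. Zuo, "Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$," arXiv:2008.07513, 2020.

[10] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Mathematical Programming*, vol. 201, 2023.

[11] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, "Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency," in *Proceedings of the Conference on Learning Theory*, 2024.

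[12] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," arXiv:2104.06763, 2021.

[13] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

[14] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[15] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, "Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks," in *Advances in Neural Information Processing Systems*, 2023.
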